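\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stability of the entropic Caffarelli theorem\\ under extensive non-convex perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chewi and Pooladian proved sharp Hessian bounds for entropic Brenier potentials, assuming pointwise bounds on the Hessians of the log-densities. We show that for well-conditioned marginals their bounds survive, up to a factor $1\pm O(\eta)$, when a sum of non-convex ridge functions is added to each log-density. The size $\eta$ of the perturbation is an operator norm, so there can be a perturbation of fixed strength in every direction. The perturbed log-densities need not be semiconvex or semiconcave, and no product structure, locality or weak coupling is assumed. The constants depend neither on the dimension nor on the regularization, which also yields a dimension-free bi-Lipschitz estimate for the Brenier map. Examples show that neither the smallness of $\eta$ nor the conditioning can be dropped.
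\end{abstract}

\section{Introduction}\label{sec:intro}

Our starting point is the following theorem of Chewi and Pooladian~\cite{CP}, in which
\[
\Lambda_\eps(a,b):=\tfrac12\bigl(\sqrt{4a/b+\eps^2a^2}-\eps a\bigr).
\]

\begin{theorem}[Chewi--Pooladian]\label{thm:cp}
Let $P=e^{-V}$ and $Q=e^{-W}$ be probability densities with $V,W\in C^2(\R^d)$, and let $\varphi_\eps$ be the entropic Brenier potential from $P$ to $Q$ with regularization $\eps>0$. If $\nabla^2V\preceq\beta_VI$ and $\nabla^2W\succeq\alpha_WI\succ0$, then $\nabla^2\varphi_\eps\preceq\Lambda_\eps(\beta_V,\alpha_W)I$. If $\nabla^2V\succeq\alpha_VI\succ0$ and $\nabla^2W\preceq\beta_WI$, then $\nabla^2\varphi_\eps\succeq\Lambda_\eps(\alpha_V,\beta_W)I$.
\end{theorem}

Gaussians give equality, and the limit $\eps\searrow0$ is Caffarelli's contraction theorem~\cite{Caf}. Definitions are recalled in Section~\ref{sec:ot}. The strength of these bounds is their independence of the dimension; their weakness is that they need convexity at every point.

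Several works relax this requirement. Colombo, Figalli and Jhaveri~\cite{CFJ} treat compactly supported perturbations at $\eps=0$. Conforti~\cite{Con} extends Theorem~\ref{thm:cp} to weakly convex $W$, with bounds that degenerate as $\eps\searrow0$. Gozlan and Sylvestre~\cite{GS} allow general moduli of convexity and smoothness, uniformly in $\eps$; for Lipschitz perturbations this controls the transport map at large distances. The closest result to ours is due to Gw\'o\'zd\'z~\cite{Gw}. Settling a conjecture from~\cite{FMS}, she proves that the Brenier map stays Lipschitz when $L$-Lipschitz functions are added to $V$ and $W$, with a dimension-free bound $e^{O(L^2)}$ for large $L$. For extensions in other directions, see~\cite{DS,DM,AF,Bid}.

These theorems limit the \emph{total} amount of non-convexity. In high-dimensional models, however, non-convexity is typically \emph{extensive}: each site of a spin system, or each observation in a likelihood, contributes its own term. The function $\sum_{i\le d}f(y_i)$ has Lipschitz constant of order $\sqrt d$, so the bound of~\cite{Gw} becomes exponential in $d$. Some loss is unavoidable for such criteria. The convexity hypotheses on $W$ in~\cite{CP,Con,GS,Gw} persist when a convex function is added to $W$, and we show in Section~\ref{sec:necessity} that a criterion with this property cannot give a dimension-free Lipschitz bound for extensive perturbations, however weak. Volume-independent bounds for non-convex lattice models are known for heat-flow maps~\cite{She}, which are in general not optimal.

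In this paper, we prove that Theorem~\ref{thm:cp} is stable under extensive perturbations. Take any two potentials with Hessians between $\kappa^{-1}I$ and $\kappa I$, and add to each a function
\[
\sum_af_a(\ip{u_a}{\cdot}),\qquad\text{where}\quad\sum_a|f_a|_*\,u_au_a^{\mathsf T}\preceq\eta I .
\]
Here the $u_a$ are arbitrary unit vectors, and $|f|_*$ measures only a logarithmic modulus of continuity of $f'$. If $\eta\le\eta_0(\kappa)$, then both bounds of Theorem~\ref{thm:cp} hold up to a factor $1\pm C(\kappa)\eta$, for all $d$ and all $\eps$ (Theorem~\ref{thm:main}), including $\eps=0$ (Corollary~\ref{cor:brenier}). The perturbed marginals may have exponentially many modes, and the Hessians of their log-densities may be unbounded in both directions. Unlike~\cite{Gw}, we need $\eta$ to be small and the unperturbed Hessians to be bounded on both sides. Section~\ref{sec:necessity} shows that both restrictions are necessary for extensive perturbations.

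The proof in~\cite{CP} applies covariance inequalities to one step of the Markov chain formed by the conditional laws of the entropic plan. In our setting a single step loses $\eta/\sqrt\eps$ in the convexity constants. We instead follow the chain for about $1/\eps$ steps and show that the perturbation averages out. To do so we carry a tangent vector along the chain. Bounds on this vector imply the averaging, and the averaging in turn implies the bounds, so that an induction closes.

Several ingredients come from earlier work. Propagating convexity along Sinkhorn iterates goes back to~\cite{FGP}; see also~\cite{DM}. The tangent vector is moved by Stein kernels as constructed in~\cite{CFP}, and its energy identity is a discrete counterpart of Kolesnikov's Bochner formula for Hessian metrics~\cite{Kol}. Absorbing non-convexity into the integrated Bochner identity is in the spirit of Helffer~\cite{Hel}, and averaging oscillations along a random path is the principle of regularization by noise~\cite{CG,Le}.

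\section{Background}

\subsection{Assumptions}

For $f\in C^1(\R)$, put
\[
|f|_*:=\sup_{0<|s-t|\le1}|f'(s)-f'(t)|\,\log^3\frac{e}{|s-t|}.
\]
For every $\gamma\in(0,1]$, this is at most a constant $C_\gamma$ times the $\gamma$-H\"older seminorm of $f'$. A \emph{ridge perturbation of size $\eta$} is a finite sum $\sum_af_a(\ip{u_a}{\cdot})$, with unit vectors $u_a\in\R^d$, such that $\sum_a|f_a|_*u_au_a^{\mathsf T}\preceq\eta I$. For example, $\sum_{i\le d}f_i(y_i)$ has size $\max_i|f_i|_*$.

\begin{assumption}\label{ass}
The probability densities $P=e^{-V}$ and $Q=e^{-W}$ on $\R^d$ have the following form.
\begin{enumerate}
\item $V-V^0$ and $W-W^0$ are ridge perturbations of size $\eta$, for some $V^0,W^0\in C^2(\R^d)$.
\item $\alpha_VI\preceq\nabla^2V^0\preceq\beta_VI$ and $\alpha_WI\preceq\nabla^2W^0\preceq\beta_WI$, with all four constants in $[\kappa^{-1},\kappa]$.
\end{enumerate}
\end{assumption}

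\subsection{Optimal transport with and without regularization}\label{sec:ot}

Let $P,Q$ be densities with finite second moments. The \emph{Brenier map} $\nabla\varphi_0$ is the $P$-a.e.\ unique gradient of a convex function that pushes $P$ to $Q$, and it induces the unique optimal coupling for the quadratic cost~\cite{Vil}. For $\eps>0$, the entropic plan $\pi_\eps$ minimizes $\int\frac12|x-y|^2\dd\pi+\eps\,\mathrm{KL}(\pi\,\|\,P\otimes Q)$ over couplings. It is the only coupling of the form
\begin{equation}\label{eq:plan}
\pi_\eps=e^{(\ip xy-\varphi_\eps(x)-\psi_\eps(y))/\eps}\,P\otimes Q
\end{equation}
with integrable $\varphi_\eps,\psi_\eps$, and these \emph{entropic Brenier potentials} are unique up to an additive constant~\cite{Csi,Nutz}. As in~\cite{CP}, we use their smooth convex versions, for which
\begin{equation}\label{eq:cov}
\nabla\varphi_\eps(x)=\E_{\pi_\eps}[Y\mid X=x],\qquad\nabla^2\varphi_\eps(x)=\eps^{-1}\cov_{\pi_\eps}(Y\mid X=x).
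\end{equation}

The number $\Lambda_\eps(a,b)$ is the positive root of $b\Lambda(\Lambda+\eps a)=a$. It increases with $a$, decreases with $b$, and satisfies
\begin{equation}\label{eq:Lambda}
\Lambda_\eps(a,b)=\bigl(\Lambda_\eps(b,a)+\eps b\bigr)^{-1}.
\end{equation}
For $a,b\in[\kappa^{-1},\kappa]$ it is at most $\kappa$, and at least $1/(2\kappa)$ if $\eps\le1$.

\subsection{Frequency decomposition}\label{sec:freq}

Fix an even real Schwartz function $\vartheta$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$, and let $\vartheta_l:=2^l\vartheta(2^l\cdot)$ for $l\ge0$. We have $|f'(s)-f'(t)|\le|f|_*(1+|s-t|)$ for all $s,t$. Since $\int t\vartheta(t)\dd t=\int\vartheta'=0$, it follows that
\begin{equation}\label{eq:LP}
\|f*\vartheta_l-f\|_\infty\le C2^{-l}|f|_*,\qquad\|(f*\vartheta_l)''\|_\infty\le C2^l(1+l)^{-3}|f|_*.
\end{equation}
For the second bound, split $2^l\int(f'(s-2^{-l}t)-f'(s))\vartheta'(t)\dd t$ at $|t|=2^{l/2}$.

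Let $\cG_l$ be the set of real functions $g$ with $\|g\|_\infty\le1$ whose Fourier transform is supported in $\{2^{l-1}\le|\xi|\le2^{l+1}\}$, or in $[-2,2]$ if $l=0$. Applying a smooth cutoff of the multiplier $1/(i\xi)$ shows that, for a universal constant $C_0$,
\begin{equation}\label{eq:primitive}
g\in\cG_l,\ l\ge1\quad\Longrightarrow\quad g=C_02^{-l}\tilde g'\ \text{ for some }\tilde g\in\cG_l.
\end{equation}
A \emph{ridge field of order $l$} is a matrix-valued function
\begin{equation}\label{eq:field}
R(x)=\sum_a\omega_a\,g_a(\ip{u_a}x)\,u_au_a^{\mathsf T},\qquad g_a\in\cG_l,\quad\omega_a\ge0,\quad\sum_a\omega_au_au_a^{\mathsf T}\preceq I.
\end{equation}

Now replace each $f_a$ by $f_a*\vartheta_J$, mollify $V^0$ and $W^0$ with an even probability kernel at scale $2^{-J}$, and renormalize. This gives smooth potentials $V_J,W_J$ that converge uniformly to $V,W$ as $J\to\infty$. By~\eqref{eq:LP} and telescoping, each $U\in\{V_J,W_J\}$ satisfies
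\begin{equation}\label{eq:model}
\nabla^2U=\nabla^2U^0+\eta\sum_{l=0}^Jc_lR^l,\qquad c_l:=C2^l(1+l)^{-3},
\end{equation}
where $R^l$ is a ridge field of order $l$ and $U^0$ has the same Hessian bounds as $V^0$ or $W^0$. We always assume $c_0\eta<1/\kappa$. Then $U$ differs from a strongly convex function by a bounded one, which justifies the integrations below.

\subsection{Covariance inequalities}

The next lemma replaces the Cram\'er--Rao and Brascamp--Lieb inequalities used in~\cite{CP}. It is proved in Appendix~\ref{app:cov}. Throughout, $S[v,v']:=\ip{Sv}{v'}$.

\begin{lemma}\label{lem:cov}
Let $\pi\propto e^{-\Phi}$ be a probability measure with finite second moment, with $\Phi$ smooth. Suppose that $\nabla^2\Phi=S+\eta\sum_{l\le J}c_lR^l$ as in~\eqref{eq:model}, where $\eta\le1$ and $0\preceq\lambda I\preceq S\preceq\lambda'I$. Put $\delta:=C\eta\sqrt{1+\lambda'}$. The following hold with universal constants.
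\begin{enumerate}
\item For $g\in\cG_l$, $|u|=1$ and $v\in H^1(\pi)$, with norms taken in $L^2(\pi)$,
\[
\Bigl|\int g(\ip u\cdot)\,v^2\dd\pi\Bigr|\le C2^{-l}\|v\|\bigl(\|\nabla v\|+\sqrt{1+\lambda'}\,\|v\|\bigr).
\]
\item $\cov(\pi)\succeq(\lambda'+\delta)^{-1}I$.
\item If $\delta<\lambda$, then $\pi$ has Poincar\'e constant at most $(\lambda-\delta)^{-1}$. In particular, $\cov(\pi)\preceq(\lambda-\delta)^{-1}I$.
\end{enumerate}
\end{lemma}

\section{Main theorem}

\begin{theorem}\label{thm:main}
For each $\kappa\ge1$ there are $\eta_0>0$ and $C<\infty$, depending only on $\kappa$, with the following property. If $(P,Q)$ satisfies Assumption~\ref{ass} with $\eta\le\eta_0$, then for all $\eps>0$ and $x\in\R^d$,
\[
(1-C\eta)\,\Lambda_\eps(\alpha_V,\beta_W)\,I\preceq\nabla^2\varphi_\eps(x)\preceq(1+C\eta)\,\Lambda_\eps(\beta_V,\alpha_W)\,I.
\]
\end{theorem}

\begin{corollary}\label{cor:brenier}
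Under the same hypotheses, $\varphi_0\in C^{1,1}(\R^d)$ and, almost everywhere,
\[
(1-C\eta)\sqrt{\alpha_V/\beta_W}\,I\preceq\nabla^2\varphi_0\preceq(1+C\eta)\sqrt{\beta_V/\alpha_W}\,I.
\]
\end{corollary}

We first prove the estimate for the Sinkhorn iterates of the smoothed marginals, and then pass to the limit.

\subsection{Sinkhorn iterates}

The iterates are numbered backwards, so that the associated Markov chain runs forwards. Fix $J$ and an odd integer $n$. Let $(\alpha_j,\beta_j)$ be $(\alpha_V,\beta_V)$ for even $j$ and $(\alpha_W,\beta_W)$ for odd $j$. Set $L_j:=\Lambda_\eps(\beta_j,\alpha_{j+1})$ and $\ell_j:=\Lambda_\eps(\alpha_j,\beta_{j+1})\le L_j$. By~\eqref{eq:Lambda},
\begin{equation}\label{eq:Lell}
L_j=(\ell_{j+1}+\eps\alpha_{j+1})^{-1},\qquad\ell_j=(L_{j+1}+\eps\beta_{j+1})^{-1}.
\end{equation}
For $0\le j\le n$, let $U_j$ be $V_J$ if $j$ is even and $W_J$ if $j$ is odd. For $j>n$, let $U_j=U_j^0$ be $\beta_V|\cdot|^2/2$ if $j$ is even and $\alpha_W|\cdot|^2/2$ if $j$ is odd. Consider the recursion
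\[
\Psi_j(z)=\eps\log\int e^{(\ip z{z'}-\Psi_{j+1}(z'))/\eps-U_{j+1}(z')}\dd z'.
\]
By~\eqref{eq:Lell}, for $j\ge n$ it is solved by centered quadratics with Hessians $L_jI$ ($j$ even) and $\ell_jI$ ($j$ odd). We take this solution, with $\Psi_n(0)=0$, and use the recursion to define $\Psi_{n-1},\dots,\Psi_0$.

Let $\pi_j^z$ be the probability measure proportional to the integrand. Then
\[
H_j(z):=\nabla^2\Psi_j(z)=\eps^{-1}\cov(\pi_j^z),
\]
and $\pi_j^z$ has the form required in Lemma~\ref{lem:cov}, with $S=\eps^{-1}H_{j+1}+\nabla^2U^0_{j+1}$.

\begin{proposition}\label{prop:iter}
There are $\eta_0>0$ and $C$, depending only on $\kappa$, such that for $\eta\le\eta_0$ and all $j\ge0$,
\[
(1-C\eta)\,\ell_jI\preceq H_j\preceq(1+C\eta)\,L_jI .
\]
\end{proposition}

Fix the time horizon $T:=10^{-4}\kappa^{-6}$.

\begin{proof}[Proof of Proposition~\ref{prop:iter} for $\eps>T/2$]
As long as $H_{j+1}\preceq2\kappa I$, Lemma~\ref{lem:cov} applies with $\lambda'\le4\kappa/T+\kappa$, hence with $\delta\le C\eta$. For small $\eta$, choose $t=1+C'\eta\le2$ such that $\alpha_j-C\eta\ge\alpha_j/t$ and $\beta_j+C\eta\le t\beta_j$ for all $j$. If $t^{-1}\ell_{j+1}I\preceq H_{j+1}\preceq tL_{j+1}I$, then the lemma and~\eqref{eq:Lell} give $t^{-1}\ell_jI\preceq H_j\preceq tL_jI$. Conclude by downward induction from $j=n$.
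\end{proof}

From now on $\eps\le T/2$, and $N\ge2$ is the power of two with $T/2<N\eps\le T$. We prove by downward induction on $i$ that
\begin{equation}\tag{$\mathrm A_i$}
H_i\preceq(L_i+C_*\eta)I,
\end{equation}
together with a statement $(\mathrm B_i)$, formulated below, that involves a constant $C_1$. We choose $C_1$ first, then $C_*$, and finally $\eta_0\le1/C_*$, all in terms of $\kappa$. During the induction, constants denoted by $C$ may depend on $\kappa$ and $C_1$, but on nothing else.

\subsection{The tangent process}

Fix $i$ and assume $(\mathrm A_j)$ for all $j>i$. For $j\ge i$ we then have $H_{j+1}\preceq2\kappa I$, so Lemma~\ref{lem:cov} applies to $\pi_j^z$ with $\lambda'=3\kappa/\eps$ and $\eps\delta\le C\eta\le1/(8\kappa)$. Its second part gives $H_j\succeq I/(4\kappa)$ for all $j\ge i$. We may therefore use its third part with $\lambda=1/(4\kappa\eps)$. Thus, for all $j\ge i$,
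\begin{equation}\label{eq:crude}
(4\kappa)^{-1}I\preceq H_j\preceq8\kappa I,\qquad\text{and $\pi_j^z$ has Poincar\'e constant at most $8\kappa\eps$.}
\end{equation}

Let $(Z_j)_{j\ge i}$ be the Markov chain with $Z_{j+1}\sim\pi_j^{Z_j}$, started at an arbitrary point. Write $\E_j$ for expectation given $Z_i,\dots,Z_j$. Functions indexed by $j$, such as $H_j$ and $\nabla^2U_j$, are evaluated at $Z_j$.

A \emph{tangent process started at time $i$} begins with a deterministic vector $h_i$. Given $Z_j$ and $h_j$, let $\mathcal L=\Delta+\ip{\nabla\log\pi_j^{Z_j}}{\nabla}$. By the Poincar\'e inequality, the equation
\[
-\eps\mathcal L\chi=\ip{h_j}{\,\cdot-\nabla\Psi_j(Z_j)}
\]
has a unique mean-zero solution in the $L^2(\pi_j^{Z_j})$-domain of $\mathcal L$. This solution is smooth, and it depends measurably on $(Z_j,h_j)$ as a limit of Galerkin approximations. Set
\[
h_{j+1}:=\nabla\chi(Z_{j+1}),\qquad\zeta_j^2:=\eps\,\E_j\|\nabla^2\chi(Z_{j+1})\|_{\rm HS}^2,\qquad e_j:=H_j[h_j,h_j].
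\]
For smooth Lipschitz $v$, integration by parts gives
\begin{equation}\label{eq:intertwine}
\E_j\ip{\nabla v(Z_{j+1})}{h_{j+1}}=\eps^{-1}\cov_{\pi_j^{Z_j}}(v,\ip{h_j}\cdot)=\Bigl\langle\nabla_z\!\int v\dd\pi_j^z\Big|_{z=Z_j},\,h_j\Bigr\rangle.
\end{equation}
Apply this to the coordinate functions, and to the components of $\nabla(\Psi_{j+1}+\eps U_{j+1})$, whose mean under $\pi_j^z$ is $z$. We obtain
\begin{equation}\label{eq:means}
\E_jh_{j+1}=H_jh_j,\qquad\E_j[H_{j+1}h_{j+1}]=h_j-\eps\,\E_j[\nabla^2U_{j+1}h_{j+1}].
\end{equation}
Since $\E_j(\mathcal L\chi)^2=e_j/\eps$, the integrated Bochner identity~\eqref{eq:bochner} reads
\begin{equation}\label{eq:energy}
e_j=\E_je_{j+1}+\eps\,\E_j\nabla^2U_{j+1}[h_{j+1},h_{j+1}]+\zeta_j^2.
\end{equation}
The Poincar\'e inequality also gives $\E_j|h_{j+1}|^2\le C|h_j|^2$, so all second moments below are finite.

For a parity $\nu\in\{0,1\}$, define $w^\nu_j:=h_j$ if $j\equiv\nu\pmod2$, and $w_j^\nu:=H_jh_j$ otherwise. By~\eqref{eq:means}, $w^\nu=M^\nu+A^\nu$, where $M^\nu$ is a martingale and
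\begin{equation}\label{eq:drift}
A_j^\nu:=-\eps\sum_{i\le p<j,\ p\equiv\nu}\E_p[\nabla^2U_{p+1}h_{p+1}].
\end{equation}
Let $\cI:=\{i,\dots,i+N-1\}$. We extend every process $(w_j)_{j\ge i}$ by zero to $j<i$, and write
\[
\|w\|^2:=\eps\sum_{j\in\cI}\E|w_j|^2,\qquad[w]^2:=\sup_{m\ge1}\frac{\|w-w_{\cdot-m}\|^2}{m\eps},\qquad w^*:=\max_{i\le j\le i+N}|w_j|.
\]
Taking $m=N$ shows that $\|w\|\le[w]$. The size of a tangent process is measured by
\[
\Theta^2:=\sum_{\nu=0,1}\bigl([w^\nu]^2+\E(w^{\nu*})^2\bigr)+\sum_{j\in\cI}\E\zeta_j^2.
\]
The second inductive statement is that every tangent process started at time $i$ satisfies
\begin{equation}\tag{$\mathrm B_i$}
\Theta^2\le C_1|h_i|^2\qquad\text{and}\qquad\E A^{\nu*}\le|h_i|/(16\kappa)\quad(\nu=0,1).
\end{equation}

We record two one-step estimates. For a function $v$ of $Z_{j+1}$, which may also depend on the past, let $\|v\|_j^2:=\E_j[|v|^2+\eps|\nabla v|^2]$, the gradient being taken in $Z_{j+1}$. Put
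\[
\sigma_l:=\min\{1,2^{-l}\eps^{-1/2}\},\qquad s_l:=2^{-l}\sqrt{1+l},\qquad\text{so that}\quad\sigma_l^2\max\{\eps,4^{-l}\}=4^{-l}.
\]
Let $g\in\cG_l$ and let $R$ be a ridge field of order $l$. The first part of Lemma~\ref{lem:cov}, the bound $|g|\le1$, polarization, and summation over $a$ in~\eqref{eq:field} give
\begin{equation}\label{eq:onestep}
\bigl|\E_j[g(\ip u{Z_{j+1}})\,vv']\bigr|\le C\sigma_l\|v\|_j\|v'\|_j,\qquad\bigl|\E_jR(Z_{j+1})[v,v']\bigr|\le C\sigma_l\|v\|_j\|v'\|_j,
\end{equation}
for scalar and vector-valued $v,v'$ respectively. Moreover, by~\eqref{eq:crude} and~\eqref{eq:means},
\begin{equation}\label{eq:fluct}
\|h_{j+1}-w_j^\nu\|_j\le C\zeta_j\qquad\text{if }j+1\equiv\nu.
\end{equation}

\subsection{Averaging along the chain}

In this subsection we assume $(\mathrm A_j)$ and $(\mathrm B_j)$ for all $j>i$. By~\eqref{eq:onestep}, one step damps a ridge field of order $l$ by the factor $\sigma_l$. The next lemma shows that several steps damp it, on average in time, by almost $2^{-l}$.

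\begin{lemma}\label{lem:avg}
Let $R$ be a ridge field of order $l$ and let $\nu$ be a parity. Put $R_j:=R(Z_j)$ if $j\equiv\nu$ and $j\le n$, and $R_j:=0$ otherwise. There is an integer $m\ge1$ with $\sigma_l^2m\eps\le Cs_l^2$ such that the matrices $B_j:=\E_jR_{j+m+1}$ satisfy
\[
\eps\sum_{j=p}^{p+N-1}\E_p[B_j^2]\preceq Cs_l^2I\qquad\text{for all }p\ge i.
\]
\end{lemma}

\begin{proof}
For $l=0$, take $m=1$. Let $l\ge1$, write $\sigma=\sigma_l$, and fix a unit vector $u$. For $m\ge1$ define
\[
X_m:=\sup\ \eps\sum_{\substack{p\le j<p+N\\ j+m\equiv\nu}}\E\bigl[(\E_j\gamma_{j+m})^2\bigm|Z_p=z\bigr],\qquad\gamma_q:=g(\ip u{Z_q}),
\]
where the supremum is over $p>i$, $z\in\R^d$ and $g\in\cG_l$. By~\eqref{eq:onestep}, $|\E_j\gamma_{j+m}|\le C\sigma$, so $X_m\le C\sigma^2$. We claim that
\begin{equation}\label{eq:rec}
X_m\le\frac{C4^{-l}}{t\eps}\,X_{m-t}+C\sigma^2m\eps\qquad\text{for integers }1\le t<m.
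\end{equation}

\emph{A tangent vector that stays correlated with $u$.} Fix $p,z,g$. Start a tangent process at time $p$ from $z$, with $w_p=u$, where $w:=w^\nu$. By~\eqref{eq:crude}, $|h_p|\le4\kappa$. Hence $(\mathrm B_p)$ gives $\E A^{\nu*}\le1/4$ and $\Theta^2\le K:=16\kappa^2C_1$, the norms now referring to the window that starts at $p$. Let $\rho_j:=\ip u{w_j}$. Let $\tau_0$ be the first time at which $\rho_j<1/4$, capped at $p+N$. Optional stopping gives
\[
\tfrac34\le\E\rho_{\tau_0}\le\tfrac14+\sqrt{K\,\mathbb P(\tau_0=p+N)}.
\]
Let $\tau$ be the minimum of $\tau_0$ and the first time at which $|w_j|>3K$. Since $\mathbb P(w^*>3K)\le1/(9K)$,
\[
\mathbb P(\tau=p+N)\ge\frac1{4K}-\frac1{9K}\ge\frac1{8K}.
\]
In the sum defining $X_m$, the terms with $j\ge\tau$ therefore contribute at most $(1-\frac1{8K})X_m$, by the Markov property. The terms with $j+m>p+N$ contribute at most $C\sigma^2m\eps$.

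\emph{The remaining terms.} For these we have $\rho_j\ge1/4$ and $|h_j|\le C$, and we write
\begin{equation}\label{eq:split}
\rho_j\,\E_j\gamma_{j+m}=\E_j[\gamma_{j+m}\rho_{j+m}]-\E_j[\gamma_{j+m}(\rho_{j+m}-\rho_j)].
\end{equation}
By~\eqref{eq:onestep} and~\eqref{eq:fluct}, applied at the last step, the second term is bounded in absolute value by $C\sigma\,\E_j[|\rho_{j+m-1}-\rho_j|+\zeta_{j+m-1}]$. Its contribution to the sum is at most $C\sigma^2m\eps\,\Theta^2\le C\sigma^2m\eps$.

For the first term, take $\tilde g$ from~\eqref{eq:primitive} and let $\Gamma_q(x):=\E[\tilde g(\ip u{Z_{j+m}})\mid Z_q=x]$. Differentiating the kernel and using the Cauchy--Schwarz inequality and~\eqref{eq:crude}, we get
\[
|\nabla\Gamma_q|^2\le8\kappa\eps^{-1}\bigl(\E_q\Gamma_{q+1}^2-\Gamma_q^2\bigr)\qquad(q<j+m).
\]
In particular, each $\Gamma_q$ is Lipschitz. Since $\rho_{j+m}=\ip u{h_{j+m}}$, iterating~\eqref{eq:intertwine} yields
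\[
\E_j[\gamma_{j+m}\rho_{j+m}]=C_02^{-l}\,\E_j\ip{\nabla\Gamma_{j+m}}{h_{j+m}}=C_02^{-l}\ip{\nabla\Gamma_j}{h_j}.
\]
Next, apply~\eqref{eq:intertwine} and $(\mathrm B_j)$ to new tangent processes started at time $j$. This gives $|\nabla\Gamma_j|^2\le C_1\E_j|\nabla\Gamma_q|^2$ for $j\le q<j+t$; note that $t<m\le N$ here. Averaging over $q$ and telescoping,
\[
|\nabla\Gamma_j|^2\le\frac C{t\eps}\,\E_j\Gamma_{j+t}^2.
\]
Because $\tilde g\in\cG_l$, the first term of~\eqref{eq:split} thus contributes at most $C4^{-l}(t\eps)^{-1}X_{m-t}$. Taking the supremum over $p,z,g$ and absorbing $(1-\frac1{8K})X_m$ proves~\eqref{eq:rec}.

\emph{Iteration.} Choose $t=\lceil C'4^{-l}/\eps\rceil$ so that the coefficient of $X_{m-t}$ in~\eqref{eq:rec} is at most $1/4$. Then $\sigma^2t\eps\le C4^{-l}$. With $m:=lt$, we have $\sigma^2m\eps\le Cs_l^2$, and $l$ iterations of~\eqref{eq:rec} give
\[
X_{m+1}\le4^{-l}X_1+C\sigma^2(m+1)\eps\le Cs_l^2,
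\]
uniformly in $u$. For real numbers $t_a$, the condition $\sum_a\omega_au_au_a^{\mathsf T}\preceq I$ implies
\[
\Bigl(\sum_a\omega_at_au_au_a^{\mathsf T}\Bigr)^2\preceq\sum_a\omega_at_a^2u_au_a^{\mathsf T}.
\]
Applied to $B_j$, this proves the lemma for $p>i$. For $p=i$ there is one more term, of norm at most $C\eps\sigma^2\le Cs_l^2$.
\end{proof}

We now estimate the effect of the perturbation $\Xi_j:=\nabla^2U_j-\nabla^2U_j^0$ on the tangent process.

\begin{lemma}\label{lem:osc}
For a tangent process started at time $i$ and deterministic numbers $\theta_p\in[-1,1]$, let $D_j:=\eps\sum_{i\le p<j}\theta_p\,\E_p[\Xi_{p+1}h_{p+1}]$. Then
\[
[D]^2+\E(D^*)^2\le C\eta^2\Theta^2,\qquad\Bigl|\eps\sum_{j\in\cI}\E\,\Xi_{j+1}[h_{j+1},h_{j+1}]\Bigr|\le C\eta\,\Theta^2.
\]
\end{lemma}

\begin{proof}
We have $\sum_lc_l(1+l)s_l=C\sum_l(1+l)^{-3/2}<\infty$. By~\eqref{eq:model} and the triangle inequality, it suffices to prove both estimates with $R_j$ from Lemma~\ref{lem:avg} in place of $\Xi_j$, and with $(1+l)s_l$ in place of $\eta$. Write $w=w^\nu$, $\sigma=\sigma_l$, $s=s_l$ and $\bar R_j:=\E_jR_{j+1}$. By~\eqref{eq:onestep}, $\bar R_j$ and $B_j$ have operator norm at most $C\sigma$.

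\emph{Step 1: $\|Bw\|\le C(1+l)s\,[w]$.} For $0\le k\le\bar k:=\log_2N$, cut $\mathbb Z$ into blocks of length $2^k$, one of which starts at $i$. Let $w^{(k)}_j$ be the average of $w$ over the block preceding the block of $j$. Then $w^{(\bar k)}=0$ on $\cI$, and
\[
\|w-w^{(k)}\|^2\le2^{-k}\sum_{1\le m'<2^{k+1}}\|w-w_{\cdot-m'}\|^2\le2^{k+1}\eps\,[w]^2.
\]
For $k<\bar k$, the process $v=w^{(k)}-w^{(k+1)}$ is constant on each block of length $2^k$, and its value is known at the start of the block. Applying Lemma~\ref{lem:avg} to each block,
\[
\|Bv\|^2\le Cs^2\|v\|^2/(2^k\eps)\le Cs^2[w]^2.
\]
Let $k_0$ be the largest $k\le\bar k$ with $2^k\eps\le\max\{\eps,4^{-l}\}$. Then $\|B(w-w^{(k_0)})\|\le C2^{-l}[w]$ and $\bar k-k_0\le2l+1$. Summing over $k_0\le k<\bar k$ proves the claim.

\emph{Step 2: the linear estimate.} Write $\E_j[R_{j+1}h_{j+1}]=\xi_j+\mu_j$, where
\[
\xi_j:=B_{j-m}w_{j-m}+\bar R_j(w_j-w_{j-m})+\E_j[R_{j+1}(h_{j+1}-w_j)],\qquad\mu_j:=(\bar R_j-B_{j-m})w_{j-m},
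\]
and products with $w_{j-m}$ vanish when $j-m<i$. By Step~1, \eqref{eq:onestep}, \eqref{eq:fluct} and $\sigma\sqrt{m\eps}\le Cs$,
\[
\|\xi\|+\sqrt{m\eps}\,\|\mu\|\le C(1+l)s\,\Theta.
\]
Since $\E_{j-m}\mu_j=0$, the $\mu_j$ are martingale differences along each residue class modulo $m$. For any interval $\mathcal J\subseteq\cI$, the inequalities of Doob and Cauchy--Schwarz then give
\[
\E\max_q\Bigl|\eps\sum_{p\in\mathcal J,\ p<q}\theta_p(\xi_p+\mu_p)\Bigr|^2\le C\eps\sum_{p\in\mathcal J}\bigl(\E|\xi_p|^2+m\eps\,\E|\mu_p|^2\bigr).
\]
The choice $\mathcal J=\cI$ bounds $\E(D^*)^2$. To bound $[D]^2$, take $\mathcal J=[j-m',j)\cap\cI$ and sum over $j$; each $p$ lies in at most $m'$ of these intervals.

\emph{Step 3: the quadratic estimate.} By~\eqref{eq:onestep} and~\eqref{eq:fluct},
\[
\bigl|\E_jR_{j+1}[h_{j+1},h_{j+1}]-\bar R_j[w_{j-m},w_{j-m}]\bigr|\le C\sigma\bigl(\zeta_j|w_j|+\zeta_j^2+|w_j-w_{j-m}|(|w_j|+|w_{j-m}|)\bigr).
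\]
After applying $\eps\sum_{j\in\cI}\E$, the right side is at most $C\sigma\sqrt{m\eps}\,\Theta^2\le Cs\Theta^2$. Finally, $\E\bar R_j[w_{j-m},w_{j-m}]=\E B_{j-m}[w_{j-m},w_{j-m}]$, and these terms contribute at most $\|Bw\|\,\|w\|$, which is bounded by Step~1.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Proposition~\ref{prop:iter} for $\eps\le T/2$]
For $i\ge n$, $(\mathrm A_i)$ holds by construction and the conclusion of Lemma~\ref{lem:osc} is trivial, because $\Xi_j=0$ for $j>n$. The proof of $(\mathrm B_i)$ below uses only that conclusion and~\eqref{eq:crude}, so it also establishes $(\mathrm B_i)$ for all $i\ge n$. This starts the induction. Now assume $(\mathrm A_j)$ and $(\mathrm B_j)$ for $j>i$, and take a tangent process started at time $i$ from a unit vector $h_i=h$.

\textbf{Proof of $(\mathrm B_i)$.} Summing~\eqref{eq:energy} and using Lemma~\ref{lem:osc},
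\[
Y:=\E e_{i+N}+\sum_{j\in\cI}\E\zeta_j^2+\frac\eps\kappa\sum_{j\in\cI}\E|h_{j+1}|^2\le8\kappa+C\eta\Theta^2.
\]
In~\eqref{eq:drift}, bound the part coming from $\nabla^2U^0$ by the Cauchy--Schwarz inequality, and the part coming from $\Xi$ by Lemma~\ref{lem:osc}. This gives
\[
[A^\nu]^2+\E(A^{\nu*})^2\le4T\kappa^3Y+C\eta^2\Theta^2.
\]
By orthogonality of martingale increments, Doob's inequality, and $|w^\nu_j|^2\le8\kappa e_j$,
\[
[M^\nu]^2+\E(M^{\nu*})^2\le5\,\E|M^\nu_{i+N}|^2\le80\kappa Y+10\,\E(A^{\nu*})^2.
\]
Altogether $\Theta^2\le C_\kappa+C\eta\Theta^2$, where $C_\kappa$ depends on $\kappa$ but \emph{not} on $C_1$. We define $C_1:=2C_\kappa$. For small $\eta$ we get $\Theta^2\le C_1$, then $Y\le9\kappa$, and then $\E(A^{\nu*})^2\le36T\kappa^4+C\eta^2\le(16\kappa)^{-2}$. This is $(\mathrm B_i)$.

\textbf{Proof of $(\mathrm A_i)$.} Write $L=L_i$, $\alpha=\alpha_{i+1}$ and $\beta=\beta_i$. The equation $\alpha L(L+\eps\beta)=\beta$ shows that $r:=1-\eps\alpha L=L/(L+\eps\beta)$ satisfies
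\begin{equation}\label{eq:r}
\frac{(1-r)^2}{\eps\alpha}+\eps\beta r^2=(1-r^2)L.
\end{equation}
For $0\le k\le N/2$ and $j=i+2k$, put $S_k:=\E\bigl[2r^kH_j[h_j,h]-e_j\bigr]$. Then $S_0=H_i[h,h]$. Completing the square and using $(\mathrm A_{i+N})$ gives $S_{N/2}\le r^N(L+C_*\eta)$. By~\eqref{eq:means} and~\eqref{eq:energy},
\begin{align*}
S_k-S_{k+1}&\le\E\bigl[2r^k(1-r)\ip{h_{j+1}}h-\eps\nabla^2U_{j+1}[h_{j+1},h_{j+1}]\bigr]\\
&\quad+\eps\,\E\bigl[2r^{k+1}\nabla^2U_{j+2}[h_{j+2},h]-\nabla^2U_{j+2}[h_{j+2},h_{j+2}]\bigr].
\end{align*}
Split $\nabla^2U=\nabla^2U^0+\Xi$. We have $\nabla^2U^0_{j+1}\succeq\alpha I$ and $0\preceq\nabla^2U^0_{j+2}\preceq\beta I$. Completing both squares and using~\eqref{eq:r}, the terms without $\Xi$ add up to at most $r^{2k}(1-r^2)L$. The terms with $\Xi$, summed over $k$, are at most $C\eta$ by Lemma~\ref{lem:osc} and $(\mathrm B_i)$. Hence
\[
H_i[h,h]\le(1-r^N)L+r^N(L+C_*\eta)+C\eta.
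\]
Since $r^N\le e^{-N\eps\alpha L}\le e^{-T/(4\kappa^2)}$, the choice $C_*:=C/(1-e^{-T/(4\kappa^2)})$ gives $(\mathrm A_i)$. This completes the induction. As $L_i\ge1/(2\kappa)$, the upper bound of the proposition follows.

\textbf{Lower bound.} Use the second part of Lemma~\ref{lem:cov} with $\lambda'=(L_{j+1}+C_*\eta)/\eps+\beta_{j+1}$, for which $\eps\delta\le C\eta$. By~\eqref{eq:Lell}, $H_j\succeq(\ell_j^{-1}+(C_*+C)\eta)^{-1}I$. This suffices because $\ell_j\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constants in Proposition~\ref{prop:iter} do not depend on $n$ or $J$. In Appendix~\ref{app:limit} we check that $\varphi_\eps$ is, up to additive constants, a locally uniform limit of functions $\Psi_j$ with $j$ even. Hessian bounds are convexity statements, so they pass to this limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:brenier}]
The maps $\nabla\varphi_\eps$ are uniformly Lipschitz, and $\int\nabla\varphi_\eps\dd P$ is the mean of $Q$. Along a sequence $\eps\searrow0$, they therefore converge locally uniformly to the gradient of a convex function with the stated Hessian bounds. By~\eqref{eq:cov}, $\E_{\pi_\eps}|Y-\nabla\varphi_\eps(X)|^2=\eps\int\Delta\varphi_\eps\dd P\to0$. So the limit pushes $P$ to $Q$, and it is the Brenier map.
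\end{proof}

\begin{remark}
For $\eta=0$, the bounds of Theorem~\ref{thm:main} are exactly those of Theorem~\ref{thm:cp}. The linear dependence on $\eta$ is optimal for every $\eps$: the functions $\pm c\eta|y|^2$ are ridge perturbations of size $\eta$, and isotropic Gaussians attain $\Lambda_\eps$.
\end{remark}

\begin{remark}
Here are two examples. For $b\ge1$, we have $|z\cos(b\,\cdot)|_*\le C|z|b\log^3(e+b)$. The sine-Gordon potential $\frac12\ip y{Ay}+z\sum_i\cos(by_i)$, with any matrix $\kappa^{-1}I\preceq A\preceq\kappa I$, is thus covered when $|z|b\log^3(e+b)\le c(\kappa)$. It is convex only when $|z|b^2\le\lambda_{\min}(A)$.

The directions need not be orthogonal or sparse. If $u_1,\dots,u_k$ are independent and uniform on the sphere, with $k\ge d$, then $\sum_au_au_a^{\mathsf T}\preceq C(k/d)I$ with high probability. So the theorem covers posteriors with potential $W^0+\sum_af_a(\ip{u_a}\cdot)$ and non-convex losses satisfying $|f_a|_*\le c(\kappa)\,d/k$.
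\end{remark}

\section{Necessity of the hypotheses}\label{sec:necessity}

The upper bound of Theorem~\ref{thm:cp} uses only $\beta_V$ and $\alpha_W$. The same is true in~\cite{Gw}, where the perturbation may also be large. None of these features extends to our setting.

\begin{proposition}\label{prop:nec}
Fix $\eta>0$. In each of the following cases there are $c>0$ and, for all large $d$, a pair $(P,Q)$ of the form in Assumption~\ref{ass} whose Brenier map has Lipschitz constant at least $c\sqrt d$.
\begin{enumerate}
\item $\kappa=2$, and the size of the perturbation is a universal constant.
\item The size is $\eta$ and $\alpha_V=\beta_V=\alpha_W=1$, but $\beta_W$ is unrestricted.
\item The size is $\eta$ and $\beta_V=\alpha_W=\beta_W=1$, but $\alpha_V>0$ is unrestricted.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u=d^{-1/2}(1,\dots,1)$ and write $y=y_uu+y_\perp$. If a $K$-Lipschitz map pushes $\mathcal N(0,I)$ to $Q$, then $\var_Q(y_u)\le K^2$ by the Gaussian Poincar\'e inequality. We take $P=\mathcal N(0,I)$ in the first two cases, and omit normalizing constants.

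(1) This is the Curie--Weiss phase transition. Let $W=\frac12|y|^2-\frac14y_u^2-\sum_i\log\cosh(2y_i)$. Then $Q\propto e^{y_u^2/4}q^{\otimes d}$ with $q=\frac12\mathcal N(2,1)+\frac12\mathcal N(-2,1)$. Jensen's inequality, applied to the component with mean $(2,\dots,2)$, gives $\int e^{y_u^2/4}\dd q^{\otimes d}\ge2^{-d}e^d$. Hence $Q(|y_u|\le\sqrt d)\le(2e^{-3/4})^d\le0.95$. By symmetry, $\var_Q(y_u)\ge d/20$.

(2) Let $f(t)=2b^{-2}\cos(bt)$, with $b$ so large that $|f|_*\le\eta$. The even function $w(t)=t^2/2+f(t)$ has $w''(0)<0$, so it is not minimized at $0$. By Laplace's method, the law $q_d(\mathrm ds)\propto e^{-d\,w(s/\sqrt d)}\dd s$ has variance at least $cd$ for large $d$. Take $W=\sum_iw(y_i)+\frac\lambda2|y_\perp|^2$. As $\lambda\to\infty$, the variance of $y_u$ tends to that of $q_d$.

(3) Take $W=\sum_iw(y_i)$, and let $P_\lambda$ be the law of $x_uu+\lambda x_\perp$, where $x\sim\mathcal N(0,I)$ and $\lambda\ge1$. Suppose that all the Brenier maps from $P_\lambda$ to $Q$ are $K$-Lipschitz. We let $\lambda\to\infty$, following~\cite{CGS}. The induced coupling of $x$ and $y\sim Q$ maximizes $\E\ip{x_\perp}{y_\perp}+\lambda^{-1}\E x_uy_u$. Any weak limit therefore maximizes $\E\ip{x_\perp}{y_\perp}$ and, subject to this, $\E x_uy_u$. So in the limit $y_\perp$ is the image of $x_\perp$ under the Brenier map, which is invertible almost everywhere, and $x_u\mapsto y_u$ is the increasing map from $\mathcal N(0,1)$ to $Q(\cdot\mid y_\perp)$. Since the limiting coupling is induced by a map, the maps converge in probability. Hence these increasing maps are $K$-Lipschitz, and $\var_Q(y_u\mid y_\perp)\le K^2$ almost everywhere. Letting $y_\perp\to0$ gives $K^2\ge\var(q_d)\ge cd$.
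\end{proof}

The target in case (2) is obtained by adding a convex function to $\sum_iw(y_i)$, a potential covered by Theorem~\ref{thm:main} when $\eta\le\eta_0(1)$. This proves the claim made in the introduction: a criterion that is insensitive to adding convex functions to $W$ cannot imply our result.

\section{Discussion}

For well-conditioned marginals, the pointwise hypotheses of Theorem~\ref{thm:cp} need only hold modulo oscillations that the Sinkhorn chain averages out, and these oscillations may be present in all directions at once.

Two questions remain. The first is the regularity needed of the profiles $f_a$. Our argument gains a factor $2^{-l}(1+l)^{3/2}$ at frequency $2^l$, so it stops a logarithm short of Lipschitz profiles; we do not know whether a small Lipschitz constant suffices. The second is the true size of the threshold $\eta_0(\kappa)$. Proposition~\ref{prop:nec} shows that it is finite for $\kappa\ge2$, but we have not tried to optimize the value produced by the proof.

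\begin{thebibliography}{99}
\small
\bibitem{AF} B.~Ammari and A.~Figalli. A dimension-free interpolation of Caffarelli's contraction theorem. arXiv:2605.24443.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Bid} A.~Bidoia. Global estimates on the Brenier map. arXiv:2605.23731.
\bibitem{Caf} L.~A.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem{CGS} G.~Carlier, A.~Galichon, and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM J. Math. Anal.} 41, 2010.
\bibitem{CG} R.~Catellier and M.~Gubinelli. Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{CP} S.~Chewi and A.-A.~Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954.
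\bibitem{CFJ} M.~Colombo, A.~Figalli, and Y.~Jhaveri. Lipschitz changes of variables between perturbations of log-concave measures. \emph{Ann. Sc. Norm. Super. Pisa} 17, 2017.
\bibitem{Con} G.~Conforti. Weak semiconvexity estimates for Schr\"odinger potentials and logarithmic Sobolev inequality for Schr\"odinger bridges. arXiv:2301.00083.
\bibitem{CFP} T.~Courtade, M.~Fathi, and A.~Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 2019.
\bibitem{Csi} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 1975.
\bibitem{DM} P.~Del Moral. A contraction theory for Sinkhorn and Schr\"odinger bridges via log-Sobolev inequalities. arXiv:2503.15963.
\bibitem{DS} G.~De Philippis and Y.~Shenfeld. Optimal transport maps, majorization, and log-subharmonic measures. \emph{Ann. H. Lebesgue} 8, 2025.
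\bibitem{FGP} M.~Fathi, N.~Gozlan, and M.~Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. arXiv:1904.06053.
\bibitem{FMS} M.~Fathi, D.~Mikulincer, and Y.~Shenfeld. Transportation onto log-Lipschitz perturbations. \emph{Calc. Var. Partial Differential Equations} 63, 2024.
\bibitem{GS} N.~Gozlan and M.~Sylvestre. Global regularity estimates for optimal transport via entropic regularisation. arXiv:2501.11382.
\bibitem{Gw} M.~Gw\'o\'zd\'z. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052.
\bibitem{Hel} B.~Helffer. Remarks on decay of correlations and Witten Laplacians, Brascamp--Lieb inequalities and semiclassical limit. \emph{J. Funct. Anal.} 155, 1998.
\bibitem{Kol} A.~V.~Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. \emph{Discrete Contin. Dyn. Syst.} 34, 2014.
\bibitem{Le} K.~L\^e. A stochastic sewing lemma and applications. \emph{Electron. J. Probab.} 25, 2020.
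\bibitem{Nutz} M.~Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.
\bibitem{She} Y.~Shenfeld. Exact renormalization groups and transportation of measures. arXiv:2205.01642.
\bibitem{Vil} C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.
\end{thebibliography}

\appendix

\section{Proof of the covariance inequalities}\label{app:cov}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
(1) By density, we may take $v\in C_c^\infty$. Let $X:=\sup_{|u|=1}\|v\,\partial_u\Phi\|$. For $l\ge1$, \eqref{eq:primitive} and integration by parts give
\[
\int g(\ip u\cdot)v^2\dd\pi=C_02^{-l}\int\tilde g(\ip u\cdot)\,(v^2\partial_u\Phi-2v\,\partial_uv)\dd\pi.
\]
Thus, for every $l\ge0$,
\begin{equation}\label{eq:X}
\Bigl|\int g(\ip u\cdot)v^2\dd\pi\Bigr|\le C2^{-l}\|v\|\,(X+\|\nabla v\|+\|v\|).
\end{equation}
Another integration by parts gives $\int v^2(\partial_u\Phi)^2\dd\pi=\int(2v\,\partial_uv\,\partial_u\Phi+v^2\partial_u^2\Phi)\dd\pi$. Insert the decomposition of $\nabla^2\Phi$ and apply~\eqref{eq:X} to each ridge term. Since $\sum_a\omega_a\ip{u_a}u^2\le1$ and $\sum_lc_l2^{-l}<\infty$,
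\[
X^2\le2X\|\nabla v\|+\lambda'\|v\|^2+C\eta\|v\|\,(X+\|\nabla v\|+\|v\|).
\]
Hence $X\le C(\|\nabla v\|+\sqrt{1+\lambda'}\|v\|)$, and~\eqref{eq:X} gives the claim.

For a vector field $v$, apply (1) to each $\ip{u_a}v$ and sum with the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:form}
\Bigl|\int(\nabla^2\Phi-S)[v,v]\dd\pi\Bigr|\le C\eta\|v\|\bigl(\|\nabla v\|+\sqrt{1+\lambda'}\|v\|\bigr)\le\|\nabla v\|^2+\delta\|v\|^2,
\end{equation}
where $\nabla v$ is measured in the Hilbert--Schmidt norm.

(2) Constant fields in~\eqref{eq:form} give $\int\nabla^2\Phi\dd\pi\preceq(\lambda'+\delta)I$. Now use the Cram\'er--Rao inequality $\cov(\pi)\succeq(\int\nabla^2\Phi\dd\pi)^{-1}$; see~\cite{CP}.

(3) The operator $\mathcal L=\Delta-\ip{\nabla\Phi}\nabla$ is essentially self-adjoint on $C_c^\infty$~\cite[Chapter~3]{BGL}, and $\nabla^2\Phi$ is bounded. So the integrated Bochner identity
\begin{equation}\label{eq:bochner}
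\int(\mathcal L\chi)^2\dd\pi=\int\bigl(\|\nabla^2\chi\|_{\rm HS}^2+\nabla^2\Phi[\nabla\chi,\nabla\chi]\bigr)\dd\pi
\end{equation}
extends from $C_c^\infty$ to the domain of $\mathcal L$. With~\eqref{eq:form}, it gives $\|\mathcal L\chi\|^2\ge(\lambda-\delta)\|\nabla\chi\|^2$. By the spectral theorem, $-\mathcal L$ has no spectrum in $(0,\lambda-\delta)$. Its kernel consists of the constants, and the Poincar\'e inequality follows.
\end{proof}

\section{Passage to the limit}\label{app:limit}

Here $d$ and $\eps$ are fixed, and bounds may depend on them. Let $P_J=e^{-V_J}$ and $Q_J=e^{-W_J}$. For $0\le j<n$, consider the probability measure $\Pi_j(\mathrm dz,\mathrm dz'):=e^{-U_j(z)}\dd z\,\pi_j^z(\mathrm dz')$ and the number
\[
F_j:=\int\Psi_je^{-U_j}+\int\Psi_{j+1}e^{-U_{j+1}}.
\]
Since $\Pi_j$ has mass one, Jensen's inequality shows that $F_j$ is at least the inner product of the means of $P_J$ and $Q_J$. For $j\ge1$, the second marginal $\Pi_j'$ of $\Pi_j$ has density $e^{(\Psi_{j-1}-\Psi_{j+1})/\eps}$ with respect to $e^{-U_{j+1}}$. Therefore
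\[
\eps\,\mathrm{KL}(e^{-U_{j+1}}\,\|\,\Pi_j')=F_j-F_{j-1}.
\]
As $F_{n-1}$ does not depend on the odd integer $n$, the sum of these divergences is bounded uniformly in $n$. For $n$ large, there is thus an even $j$ for which the divergence is at most $1/J$. For this $j$, write
\[
\Pi_j=e^{G_J}P_J\otimes Q_J,\qquad G_J(x,y)=\bigl(\ip xy-\Psi_j(x)-\Psi_{j+1}(y)\bigr)/\eps.
\]
As $J\to\infty$, the marginals of these measures converge to $P$ and $Q$ in total variation, so the measures are tight.

By Proposition~\ref{prop:iter}, the Hessians of $G_J$ are uniformly bounded. The densities of $P_J\otimes Q_J$ are locally bounded below, and $e^{G_J}P_J\otimes Q_J$ has mass one. Jensen's inequality on unit balls then shows that the $G_J$ are locally uniformly bounded above. By tightness, there is a fixed ball in which each $G_J$ takes a value at least $-\log2$. Together with the Hessian bound, these facts bound $G_J$ and $\nabla G_J$ locally uniformly. Hence a subsequence converges locally uniformly to a function $(\ip xy-\varphi(x)-\psi(y))/\eps$, where $\varphi$ and $\psi$ have at most quadratic growth. By tightness, the limiting measure is a coupling of $P$ and $Q$ of the form~\eqref{eq:plan}. Thus $\varphi$ equals $\varphi_\eps$ up to a constant, as required.

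\end{document}
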